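\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\overline{\mathcal{S}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\UCB}{\mathrm{UCB}}
\DeclareMathOperator{\var}{Var}
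\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Sample-Optimal Q-Learning for Every Feature Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the transition law of a discounted Markov decision process (MDP) is linear in $K$ known features and can be sampled from a generative model. Let $H=(1-\gamma)^{-1}$, and let $\Phi$ be the convex hull of the features. An $\epsilon$-optimal policy is known to cost about $KH^3/\epsilon^2$ samples when $\Phi$ is a simplex, which is the anchor condition of Yang and Wang, and about $K^2H^3/\epsilon^2$ samples for the worst $\Phi$. We determine the cost for every $\Phi$. Among MDPs with feature polytope $\Phi$ and a terminal state, the minimax sample complexity is $\wt\Theta(W_H(\Phi)H^3/\epsilon^2)$, where $W_H(\Phi)$ is a squared Gaussian width maximized over a family of projective images of $\Phi$. The hidden logarithms do not involve the number of states, actions or vertices. The upper bound holds for all $\epsilon\le H$. The lower bound holds against adaptive algorithms for all $\epsilon\le cH/\log^2(2K)$. One consequence is that well-conditioned features cannot replace anchors. Their worst-case rate is $K\min\{K,H\}H^3/\epsilon^2$, which grows as $H^4$ until the horizon reaches the dimension.
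\end{abstract}

\section{Introduction}

A Markov decision process with $S$ states, $A$ actions and effective horizon $H=(1-\gamma)^{-1}$ can be solved to accuracy $\epsilon$ from about $SAH^3/\epsilon^2$ simulated transitions \citep{azar,sidford,li}. This is of little use when $S$ and $A$ are huge, and the usual remedy is to describe state-action pairs by features. How much does a given set of features save?

\citet{yw} studied this question for transition laws that are linear in a feature vector $\phi(s,a)\in\RR^K$. They obtained the rate $KH^3/\epsilon^2$ when all feature vectors are convex combinations of $K$ ``anchors'', that is, when their convex hull $\Phi$ is a simplex. Without anchors they obtained $KL^2H^7/\epsilon^2$, where $L$ measures the conditioning of the features. For the worst $\Phi$ and small $\epsilon$, the rate was later shown to be $K^2H^3/\epsilon^2$ \citep{weisz,kitamura}. So the shape of $\Phi$ matters, but these results do not identify the relevant property of the shape. We fix an arbitrary polytope $\Phi$ and ask:

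\smallskip
{\bf Q1:} Which property of $\Phi$ forces a learner to take many samples?

\smallskip
{\bf Q2:} Can one algorithm use nearly the fewest possible samples for {\it every} $\Phi$?

\smallskip
For {\bf Q1} we introduce an effective dimension $W_H(\Phi)$, which lies between $2K/\pi$ and $K^2$. It depends on the horizon, because a long horizon magnifies errors made in thin caps of the polytope. Theorem~\ref{thm:lower} shows that every $\Phi$ carries MDPs, with two ordinary states and a terminal state, on which any adaptive algorithm needs $\wt\Omega(W_H(\Phi)H^3/\epsilon^2)$ samples.

For {\bf Q2} we first give an estimation procedure. With $\wt O(mW_H(\Phi))$ samples it produces Bernstein-type confidence bounds at all state-action pairs, almost as if each pair had been sampled $m$ times (Theorem~\ref{thm:ucb}). We insert these bounds into a form of the tabular value iteration of \citet{clz}, and obtain a deterministic stationary $\epsilon$-optimal policy (Theorem~\ref{thm:upper}). The two answers match, so the minimax sample complexity is
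\[
\wt\Theta\Big(W_H(\Phi)\cdot\frac{H^3}{\epsilon^2}\Big).
\]
Finding the rate for a family of features is now a calculation with Gaussian vectors. Table~\ref{tab} lists several outcomes.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Feature polytope & \citet{yw,kitamura} & This paper\\
\hline
Any given $\Phi$ & $\wt O(K^2)$ & $\wt\Theta(W_H(\Phi))$\\
Simplex (anchors) & $\wt\Theta(K)$ & $\wt\Theta(K)$\\
$M$ vertices & $\wt O(\min\{K^2,M\})$ & $\wt O(K\min\{K,\log M\})$\\
Tensor product of two cubes & $\wt O(K^2)$ & $\wt\Theta(K^{3/2})$\\
Worst $L$-regular $\Phi$, $L\ge3$ & $\wt O(K\min\{K,L^2H^4\})$ & $\wt\Theta(K\min\{K,L^2H\})$\\
\hline
\end{tabular}
\caption{Sample complexity in units of $H^3/\epsilon^2$. The two cubes have equal dimension. The earlier $K^2$ bound assumes linear rewards and $\epsilon\le1/H$, and the earlier anchor bounds assume $\epsilon<1$.}\label{tab}
\end{table}

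Section~\ref{sec:related} discusses earlier work and the sources of our tools. Complete proofs are in the appendices.

\section{Markov Decision Processes, Feature Polytopes, Effective Dimension}

\subsection{Preliminaries}

An MDP has finite state and action sets $\cS$ and $\cA$, a known reward $r:\cS\times\cA\to[0,1]$ and a discount factor $\gamma\in(0,1)$. The unknown transition laws $P(\cdot|s,a)$ are distributions on $\bS=\cS\cup\{\bot\}$, and the process stops on reaching the terminal state $\bot$. Functions on $\cS$ are extended by zero at $\bot$. Policies are stationary and may be randomized. We write $v^\pi$ for the discounted value of $\pi$, $v^*$ for the optimal value, and $\cT V=\max_a(r+\gamma PV)$ for the Bellman operator. A policy is \emph{$\epsilon$-optimal} if $v^\pi\ge v^*-\epsilon$ at all states. A query to the \emph{generative model} names a pair $(s,a)$ and returns a fresh sample from $P(\cdot|s,a)$.

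The letters $c,C$ denote positive absolute constants whose values may change. In our bounds, $\wt O,\wt\Omega,\wt\Theta$ hide only powers of $\log(2KH^2/\epsilon)$.

\subsection{The Feature Polytope}

In the linear transition model of \citet{yw}, there are a known map $\phi:\cS\times\cA\to\RR^K$ and an unknown map $\psi:\bS\to\RR^K$ with
\begin{equation}\label{eq:model}
P(s'|s,a)=\phi(s,a)^\top\psi(s').
\end{equation}
The reward need not be related to $\phi$. We may assume that the features span $\RR^K$. Summing \eqref{eq:model} over $s'$ shows that they lie in a hyperplane $\{x:u^\top x=1\}$.

\begin{definition}[Feature Polytope]
A feature polytope is a polytope $\Phi$ that spans $\RR^K$ and lies in a hyperplane $\{x:u^\top x=1\}$. The class $\cM(\Phi,\gamma)$ consists of all MDPs, of any finite size, that satisfy \eqref{eq:model} with $\conv\{\phi(s,a)\}=\Phi$. We let $N^*(\Phi,\gamma,\epsilon)$ be the least $N$ for which some algorithm, making at most $N$ adaptive queries, returns an $\epsilon$-optimal policy with probability at least $2/3$ on every member of $\cM(\Phi,\gamma)$.
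\end{definition}

Since $u^\top x=1$, every affine function on $\Phi$ is linear. For $x\in\Phi$, put $P_x=x^\top\psi(\cdot)$. This is a known mixture of transition laws, so one query yields a sample from $P_x$. We write $P_xh$ and $\var_xh$ for the mean and variance of $h$ under $P_x$.

\begin{remark}[The terminal state]
Termination may have probability zero, so our upper bounds cover the model of \citet{yw} as they state it. Our lower bound does use $\bot$. In their formulation, $\bot$ is an absorbing state with zero reward and its own indicator feature. Their lower bound uses such a state too.
\end{remark}

\subsection{Effective Dimension}

An \emph{$H$-weight} is a linear function $f$ with $1\le f\le H$ on $\Phi$. A \emph{design} is a finitely supported distribution $\lambda$ on $\Phi$. Put
\[
\Lambda(\lambda,f)=\EE_{x\sim\lambda}\frac{xx^\top}{f(x)},\qquad
\|\theta\|_f=\max_{x\in\Phi}\frac{|\theta^\top x|}{f(x)},\qquad
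\omega(\lambda,f)=\EE_{\theta\sim N(0,\Lambda(\lambda,f)^{-1})}\|\theta\|_f,
\]
with $\omega=\infty$ if $\Lambda$ is singular. Thus $\omega$ is a Gaussian width of the projective image $\{x/f(x):x\in\Phi\}$. This image is the polytope whose vertices are the images of the vertices of $\Phi$.

\begin{definition}[Effective Dimension]
For $H\ge1$, let $W_H(\Phi)=\sup_f\inf_\lambda\omega(\lambda,f)^2$, where $f$ ranges over $H$-weights and $\lambda$ over designs.
\end{definition}

To interpret the definition, consider an event whose probability under $P_x$ is about $f(x)/H$. In the Gaussian approximation, $N$ samples from the design $\lambda$ determine this probability with relative error $\omega(\lambda,f)\sqrt{H/N}$, uniformly in $x$. So $W_H(\Phi)H^3/\epsilon^2$ is the price of learning one probability, of size at least $1/H$, to relative accuracy $\epsilon/H$. Our theorems say that solving the entire MDP has the same price.

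Call $\Phi$ \emph{$L$-regular} if it contains a basis of $\RR^K$ in which each $x\in\Phi$ has coordinates of $\ell_1$ norm at most $L$. This is the geometric form of Assumption~1 of \citet{yw}.

\begin{proposition}\label{prop:basic}
Let $\Phi$ be a feature polytope with $M$ vertices.
\begin{enumerate}
\item[(a)] $W_H(\Phi)\le W_{H'}(\Phi)\le(H'/H)\,W_H(\Phi)$ for $1\le H\le H'$.
\item[(b)] $2K/\pi\le W_H(\Phi)\le K\min\{K,2\log(2M)\}$.
\item[(c)] If $\Phi$ is $L$-regular, then $W_H(\Phi)\le2L^2HK\log(2K)$.
\end{enumerate}
\end{proposition}

The effective dimension can also be described in terms of anchors. Given $\lambda$ and $f$ with $\Lambda=\Lambda(\lambda,f)$ invertible, call a finite sequence $z_1,z_2,\ldots\in\RR^K$ a system of \emph{virtual anchors of size $\alpha$} if
\[
x/f(x)\in\conv\{\pm z_j\}\ \text{ for all }x\in\Phi,\qquad z_j^\top\Lambda^{-1}z_j\le\frac{\alpha}{\log(j+1)}\ \text{ for all }j.
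\]
Virtual anchors may be numerous and may lie outside $\Phi$, provided that later ones are easier to estimate. The next statement is a form of the majorizing measure theorem of \citet{tal87}.

\begin{proposition}\label{prop:anchors}
Virtual anchors of size $C\omega(\lambda,f)^2$ exist. Every system of virtual anchors has size at least $c\,\omega(\lambda,f)^2$.
\end{proposition}

\section{An Information-Theoretic Bound for Every Polytope}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\Phi$ be a feature polytope with $K\ge2$. If $\gamma\ge1/2$ and $0<\epsilon\le cH/\log^2(2K)$, then
\[
N^*(\Phi,\gamma,\epsilon)\ \ge\ \frac{c}{\log^4(2K)}\cdot\frac{W_H(\Phi)H^3}{\epsilon^2}.
\]
The hard instances have $|\cS|=2$. Their features can be required to include any given finite subset of $\Phi$.
\end{theorem}

In the hard instances, the learner controls a loop that terminates with probability $(f(x)-\theta^\top x)/(4H)$. The weight $f$ nearly attains $W_H(\Phi)$. The vector $\theta$ is Gaussian, with covariance taken from an optimal design. Optimality of that design bounds the Fisher information of every possible query, when measured by a certain quadratic form $\Xi$. This is what controls adaptive algorithms.

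The remaining task is to find actions inside an arbitrary, asymmetric polytope for which this lack of information causes a loss. We smooth the linear optimization map of the polytope with the Ornstein--Uhlenbeck semigroup. The smoothed map stays inside the polytope and is nearly affine, and its linear part is a multiple of the same $\Xi$. Its image supplies the actions. Appendix~\ref{app:lower} gives the proof.

\section{A Basic Estimation Procedure}

With anchors, the horizon dependence comes from a Bernstein inequality at each anchor, which extends to all pairs by convexity. We now build a substitute for general $\Phi$.

\subsection{Procedure}

The procedure $\UCB(D,R,m)$ receives a function $D$ on $\bS$ with values in an interval of length $R$, and a batch parameter $m\ge1$. It returns an upper confidence bound for $x\mapsto P_xD$. It has three layers, which Appendix~\ref{app:ucb} specifies in full.

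\noindent\textbf{Known weight.} Suppose that $P_xh^2$ is bounded by a multiple of a known weight $f$. We sample from a good design for $f$, estimate the linear function $x\mapsto P_xh$ at each virtual anchor by a clipped mean, and extend to $\Phi$ by convexity.

\noindent\textbf{One event.} If $|h|\le\one_E$, the right weight is the unknown linear function $x\mapsto P_x(E)$. We learn it up to a constant factor and an additive floor. Each round halves the floor and uses the previous estimate as its weight.

\noindent\textbf{Periodic events.} The variance $\var_xD=\min_\mu P_x(D-\mu)^2$ is not linear in $x$. A separate design for each center $\mu$ would cost a polynomial factor in $H$. We instead split $D-\mu$ into pieces on which $|D-\mu|$ has a fixed order $\eta$. Each piece is supported on an event saying that $D$ is far from a lattice of spacing $8\eta$, where the lattice passes near $\mu$. Eight lattices serve all centers at once, so only $O(\log(2H))$ events are needed.

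\subsection{Error Bound and Sample Size}

\begin{theorem}[Bernstein Bounds without Anchors]\label{thm:ucb}
Consider an MDP in $\cM(\Phi,\gamma)$ and let $\delta\in(0,1)$. The procedure $\UCB(D,R,m)$ makes at most $CmW_H(\Phi)\log^4(2H)\log(2H/\delta)$ queries. With probability at least $1-\delta$, its output $\overline D:\Phi\to\RR$ satisfies
\begin{equation}\label{eq:ucb}
0\le\overline D(x)-P_xD\le\sqrt{\frac{\var_xD}{m}}+\frac Rm+\frac R{\sqrt{Hm}}\qquad\text{for all }x\in\Phi.
\end{equation}
\end{theorem}

\section{Sample-Optimal Q-Learning without Anchors}

\subsection{Algorithm}

Algorithm~\ref{alg} is a single-epoch variant of the tabular method of \citet{clz}, with $\UCB$ in place of empirical means. The three devices below come from that paper.

\noindent\textbf{Slow optimistic updates.} The iterates $V_t$ start at $H$ and fall by at most $\kappa$ per step, for $n=H/\kappa$ steps. They satisfy $\cT V_t\le V_t$, which controls their accumulated variance under every policy.

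\noindent\textbf{Dyadic variance reduction.} The estimate of $PV_t$ is a sum of estimates of increments, one for each binary digit of $t$. An increment over $b$ steps receives a batch proportional to $b$.

\noindent\textbf{Policy certificate.} The policy is read off from corrected iterates $Z_t$. Let $n=2^{J-1}$, and let $b$ range over $1,2,4,\ldots,n$. For $0\le t\le n$, put $t_b=b\lfloor t/b\rfloor$ and
\[
U_{t,b}=V_{\max\{t_b-b,0\}},\quad D_{t,b}=U_{t,b}-V_{t_b}\quad(b<n),\qquad U_{t,n}=D_{t,n}=V_0.
\]
Then define, on $\cS$,
\begin{equation}\label{eq:Z}
F_{t,b}=2U_{t,b}-\frac{D_{t,b}^2}{b\kappa},\qquad
G_t=\frac\kappa J\sum_b(F_{t,b}+3\kappa t_b),\qquad
Z_t=V_t-G_t-(n-t)\kappa.
\end{equation}

\begin{algorithm}[htb]
\caption{Q-Learning with Virtual Anchors}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\phi$, $r$, $\gamma$, a generative model, $\epsilon\in(0,H]$, $\delta\in(0,1)$.
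\STATE $n\gets$ the least power of two with $n\ge8H^2/\epsilon$; \ $J\gets1+\log_2n$; \ $\kappa\gets H/n$; \ $m\gets4J^2H/\kappa^2$.
\STATE Every call of $\UCB$ uses fresh samples and failure probability $\delta/n$.
\STATE $V_0\gets H$ on $\cS$; \ $Q_0\gets r+\gamma\,\UCB(V_0,H,m)\circ\phi$.
\FOR{$t=0,\ldots,n-1$}
\IF{$t\ge1$}
\STATE $b\gets$ the largest power of two dividing $t$.
\STATE $Q_t\gets Q_{t-b}+\gamma\,\UCB(V_t-V_{t-b},\,b\kappa,\,mb/n)\circ\phi$.
\ENDIF
\STATE $a_t(s)\gets\arg\max_aQ_t(s,a)$.
\STATE $V_{t+1}(s)\gets V_t(s)-\kappa\,\one\{Q_t(s,a_t(s))\le V_t(s)-\kappa\}$.
\ENDFOR
\STATE \textbf{Output:} $\pi(s)=a_t(s)$, where $t$ is the least maximizer of $Z_{t+1}(s)$ over $0\le t<n$.
\end{algorithmic}
\end{algorithm}

The algorithm is parametric. Each output of $\UCB$ is built from $\mathrm{poly}(H)$ linear functions by sums and minima. The values $V_t(s)$ and $\pi(s)$ can be recomputed from these outputs, $r(s,\cdot)$ and $\phi(s,\cdot)$, so no table indexed by $\cS$ is needed.

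\subsection{Optimal Sample Complexity for Every Polytope}

\begin{theorem}[Upper Bound]\label{thm:upper}
For every MDP in $\cM(\Phi,\gamma)$, every $\epsilon\in(0,H]$ and every $\delta\in(0,1)$, Algorithm~\ref{alg} makes at most
\[
C\,\frac{W_H(\Phi)H^3}{\epsilon^2}\,\log^7\Big(\frac{2H^2}\epsilon\Big)\log\Big(\frac{2H^2}{\epsilon\delta}\Big)
\]
queries. With probability at least $1-\delta$, its output satisfies $V_n-\epsilon\le v^\pi\le v^*\le V_n$.
\end{theorem}

\begin{proof}[Proof Sketch]
By \eqref{eq:ucb} and a variance inequality, the error of $Q_t$ is at most $\kappa+G_t-\gamma PG_t$. Subtracting $G_t$ therefore cancels the accumulated error. It follows that whenever $Z_t(s)$ increases, the action $a_t(s)$ justifies the new value up to $3\kappa$. The running maximum of the $Z_t$ is then an approximate subsolution of the Bellman equation of $\pi$, and it is at least $V_n-5\kappa H$. See Appendix~\ref{app:upper}.
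\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give the main result.

\begin{corollary}[Characterization]\label{cor:main}
For every feature polytope with $K\ge2$, every $\gamma\ge1/2$ and every $0<\epsilon\le cH/\log^2(2K)$,
\[
N^*(\Phi,\gamma,\epsilon)=\wt\Theta\big(W_H(\Phi)H^3/\epsilon^2\big).
\]
\end{corollary}

We evaluate $W_H$ on two families. The first combines state features and action features by a product, as suggested in Remark~2 of \citet{yw}.

\begin{proposition}\label{prop:examples}
(a) Let $\Phi$ be the convex hull of the vectors $x\otimes y$ with $x\in\{1\}\times\{\pm1\}^{K_1-1}$ and $y\in\{1\}\times\{\pm1\}^{K_2-1}$. Then $W_H(\Phi)=\Theta(K_1K_2(K_1+K_2))$ for all $H$.

(b) Let $d=K-2\ge1$ and $t>0$. Let $\Phi_t\subset\RR^2\times\RR^d$ be the convex hull of the cube $\{(1,0,y):\|y\|_\infty\le t/d\}$ and the cross-polytope $\{(0,1,y):\|y\|_1\le1\}$. Then $\Phi_t$ is $\max\{3,1+2t\}$-regular, and
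\[
cK\min\{K,1+t^2H\}\le W_H(\Phi_t)\le CK\min\{K,1+t^2H\}\log(2K).
\]
\end{proposition}

Taking $t=(L-1)/2$ and using Proposition~\ref{prop:basic} settles the rate for regular features.

\begin{corollary}[Regular Features]
Let $K\ge3$ and $L\ge3$, and let $\gamma,\epsilon$ be as in Corollary~\ref{cor:main}. The supremum of $N^*(\Phi,\gamma,\epsilon)$ over $L$-regular feature polytopes in $\RR^K$ is $\wt\Theta(K\min\{K,L^2H\}H^3/\epsilon^2)$.
\end{corollary}

\begin{remark}[What anchors provide]
No polytope is easier than the simplex by more than logarithmic factors. By Proposition~\ref{prop:anchors}, the anchor rate $\wt O(KH^3/\epsilon^2)$ is attainable exactly when every $H$-weight admits a design with virtual anchors of size $\wt O(K)$. The number of actual vertices does not decide the matter. All the polytopes $\Phi_t$ have $2^d+2d$ vertices, and their effective dimensions range from nearly $K$ to order $K^2$.
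\end{remark}

\begin{remark}[Geometry changes the horizon exponent]
The polytope $\Phi_1$ has $W_1(\Phi_1)=O(K\log K)$, as a simplex does. Yet its sample complexity is $\wt\Theta(KH^4/\epsilon^2)$ throughout $2\le H\le K$. Hence no horizon-independent measure of the features, multiplied by $H^3/\epsilon^2$, can describe the sample complexity. By Proposition~\ref{prop:basic}(a), growth faster than $H^4$ does not occur.
\end{remark}

\section{Related Literature}\label{sec:related}

For tabular MDPs, the rate $SAH^3/\epsilon^2$ was developed by \citet{azar} and \citet{sidford}. It was extended to all accuracies by \citet{li}, and its logarithmic factor was sharpened by \citet{zurek}. \citet{jin} introduced truncated updates into variance-reduced value iteration. \citet{clz} reached all accuracies with a model-free method. The planning ideas in Appendix~\ref{app:upper}, including the variance potential, are theirs. We prove our variant in full because \eqref{eq:ucb} is one-sided and has an additional term.

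The linear transition model and the anchor condition are from \citet{yw}. \citet{cui} and \citet{wyf} analyzed plug-in methods under that condition. For general features, \citet{lsw} and \citet{taupin} used G-optimal designs. \citet{weisz} constructed features that require $\Omega(K^2H^3/\epsilon^2)$ samples. The closest upper bound to ours is that of \citet{kitamura}, who matched this rate for $\epsilon\le1/H$ with a nonstationary policy. We take from them the idea of weighting the design by the noise level. These works are sharp for the simplex or for a worst case over features. We know of no earlier matching bounds for an arbitrary prescribed polytope.

Gaussian widths were used for experimental design in linear bandits by \citet{katz}. \citet{maiti} relate them to nonadaptive $\epsilon$-best arm identification, and show that adaptivity can help polynomially on some action sets. This is consistent with Theorem~\ref{thm:lower}, in which the hard action set is chosen inside $\Phi$. The width in those papers corresponds to the constant weight $f=1$.

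Our first estimation layer combines the robust importance-weighted estimator of \citet{camilleri} with chaining. Combining robust means with chaining is the method of \citet{bartl}. Lemma~\ref{lem:linear} adapts Pisier's proof of the logarithmic bound on the K-convexity constant, and the optimality condition \eqref{eq:opt} is analogous to the $\ell$-position of a convex body; see \citet{pisier} for both. The final step of the lower bound is a relative of the van Trees inequality.

\section{Remarks}

One geometric quantity determines the minimax sample complexity of the linear transition model for each feature polytope, up to logarithms. Three questions remain. First, $N^*$ is a worst case over all MDPs with the given polytope, and our hard instances may have exponentially many actions. A particular feature map with few actions may be easier. Second, if termination is forbidden, Theorem~\ref{thm:upper} still holds, but we do not know a matching lower bound for every polytope. Third, our results count samples only. We make no claim about the time needed to compute $W_H(\Phi)$, the designs or the virtual anchors.

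\appendix

\section{Proofs of Propositions 1, 2, 3}

We use two standard facts. The expected norm of a centered Gaussian vector is monotone in its covariance. The expected maximum absolute value of $M$ centered Gaussians, each of variance at most $\sigma^2$, is at most $\sigma\sqrt{2\log(2M)}$.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(a) The first inequality is immediate. Let $H'>H$ and let $f'$ be an $H'$-weight. Then $f=1+(f'-1)\frac{H-1}{H'-1}$ is an $H$-weight with $f\le f'\le(H'/H)f$. Hence $\|\cdot\|_{f'}\le\|\cdot\|_f$ and $\Lambda(\lambda,f')\succeq(H/H')\Lambda(\lambda,f)$. So $\omega(\lambda,f')^2\le(H'/H)\omega(\lambda,f)^2$.

(b) For $f=1$ and any nonsingular design, $\EE_\lambda x^\top\Lambda^{-1}x=K$. So some $\theta^\top x$ has variance at least $K$, which gives the lower bound. For any weight $f$, the theorem of \citet{kw}, applied to the vectors $x/\sqrt{f(x)}$, gives a design with $x^\top\Lambda^{-1}x\le Kf(x)$ on $\Phi$. Then $\|\theta\|_f\le\sqrt K\|\Lambda^{1/2}\theta\|_2$, so $\omega\le K$. Also, $\|\theta\|_f$ is a maximum over $M$ vertices of absolute values of Gaussians with variance at most $K$. So $\omega^2\le2K\log(2M)$.

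(c) Take $f=1$ and the uniform design on the basis $x_1,\ldots,x_K$. Each $\theta^\top x_k$ has variance $K$, and $\|\theta\|_f\le L\max_k|\theta^\top x_k|$. Thus $W_1\le2L^2K\log(2K)$. Now apply (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anchors}]
Let $T$ consist of $0$ and the vectors $\Lambda^{-1/2}x/f(x)$ for vertices $x$ of $\Phi$. Its Gaussian width is at most $\omega=\omega(\lambda,f)$. The majorizing measure theorem \citep[Chapter 2]{tal21} gives maps $\pi_k:T\to T$ such that $\pi_0=0$, $|\pi_k(T)|\le2^{2^k}$, $\pi_k$ is the identity for large $k$, and
\[
\sum_{k\ge1}2^{k/2}\|\pi_kt-\pi_{k-1}t\|_2\le C\omega\qquad\text{for all }t\in T.
\]
Rescale each nonzero difference $\pi_kt-\pi_{k-1}t$ to length $C\omega2^{-k/2}$, and list the distinct resulting vectors in order of $k$. Their symmetric convex hull contains $T$. A vector of level $k$ has an index $j$ with $\log(j+1)\le C2^k$. Multiplying by $\Lambda^{1/2}$ gives the virtual anchors.

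Conversely, for virtual anchors of size $\alpha$ we have $\|\theta\|_f\le\max_j|\theta^\top z_j|$. So $\Pr(\|\theta\|_f>t\sqrt\alpha)\le2\sum_{j\ge1}(j+1)^{-t^2/2}$. Integrating over $t\ge2$ gives $\omega\le C\sqrt\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
We use the inequality $(\Lambda^{-1})_{ii}\ge1/\Lambda_{ii}$.

(a) There are at most $2^{K_1+K_2-2}$ vertices, so Proposition~\ref{prop:basic}(b) gives the upper bound. For the lower bound take $f=1$, and view $\theta$ as a $K_1\times K_2$ matrix with rows $\theta_i$. Khintchine's inequality gives
\[
\|\theta\|_f=\max_{y\in\{\pm1\}^{K_2}}\sum_i|\theta_i^\top y|\ge c\sum_i\|\theta_i\|_2\ge\frac c{\sqrt{K_2}}\sum_{i,j}|\theta_{ij}|.
\]
Under any design, the diagonal entries of $\Lambda$ are at most $1$, so each $\theta_{ij}$ has variance at least $1$. Hence $\omega^2\ge cK_1^2K_2$. By symmetry, $\omega^2\ge cK_1K_2^2$ as well.

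(b) In the basis $(1,0,0)$, $(0,1,0)$, $(0,1,e_i)$ for $i\le d$, points of the cube have $\ell_1$ norm at most $1+2t$. Points of the cross-polytope have $\ell_1$ norm at most $3$. This proves regularity.

Write $\theta=(\theta_1,\theta_2,\vartheta)$ and take $f(x)=x_1+Hx_2$. The convex function $\|y\|_2^2/f(x)$ is at most $\nu=\max\{t^2/d,1/H\}$ at the vertices, hence on $\Phi_t$. So under any design, the last $d$ diagonal entries of $\Lambda$ sum to at most $\nu$. Jensen's inequality gives $\EE\|\vartheta\|_1\ge cd\sqrt{d/\nu}$. Since $\|\theta\|_f\ge(t/d)\|\vartheta\|_1$, we get $\omega^2\ge cd\min\{d,t^2H\}$. Together with $W_H\ge2K/\pi$, this is the lower bound.

For the upper bound, let $f$ be any $H$-weight and let $x_0$ minimize it on the cube. Use the uniform design on $x_0$ and the $2d$ points $(0,1,\pm e_i)$. At each of these points, $\theta^\top x/\sqrt{f(x)}$ has variance at most $2d+1$. Let $X$ be the largest absolute value of these variables, so that $\EE X\le C\sqrt{K\log(2K)}$ and $\|\vartheta\|_\infty\le\sqrt HX$. On the cube, $|\theta^\top x|\le|\theta^\top x_0|+2t\|\vartheta\|_\infty$ and $f(x)\ge f(x_0)$. Thus $\|\theta\|_f\le(1+2t\sqrt H)X$. Combine this with $W_H\le K^2$.
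\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{The Weight and Its Optimal Design}

Dividing a weight by its minimum over $\Phi$ does not decrease $\omega$. So we consider only weights with $f(x_0)=1$ for some $x_0\in\Phi$. For such a pair $(f,x_0)$, put
\[
B=\{x/f(x):x\in\Phi\},\qquad\Theta=\{\theta:\theta^\top x_0=0\},\qquad h_B(\theta)=\max_{y\in B}\theta^\top y.
\]
On $\Theta$ we have $h_B\ge0$, hence $\|\theta\|_f\le h_B(\theta)+h_B(-\theta)$. Suppose that $\Lambda=\Lambda(\lambda,f)$ is positive definite on $\Theta$. Let $\theta_\lambda$ be the Gaussian vector in $\Theta$ with density proportional to $\exp(-\theta^\top\Lambda\theta/2)$, and define
\[
\omega_0=\min_\lambda\EE h_B(\theta_\lambda).
\]
The minimum exists. Indeed, the matrices $\Lambda$ form a compact set, and $\EE h_B(\theta_\lambda)\ge\frac12\EE\|\theta_\lambda\|_f$ tends to infinity as $\Lambda$ degenerates on $\Theta$.

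\begin{lemma}\label{lem:weight}
One can choose $f$ and $x_0$ so that $\omega_0^2\ge cW_H(\Phi)$.
\end{lemma}
\begin{proof}
Let $\lambda$ attain $\omega_0$. Put $\lambda'=\frac12(\lambda+\delta_{x_0})$ and $\Lambda'=\Lambda(\lambda',f)$. Write any $\theta\in\RR^K$ as $\theta_0+tu$, with $\theta_0\in\Theta$ and $t=\theta^\top x_0$. Since $f\ge1$,
\[
\theta_0^\top\Lambda\theta_0+t^2\le2\theta^\top\Lambda\theta+3t^2\le6\theta^\top\Lambda'\theta.
\]
So $\Lambda'^{-1}$ is at most six times the covariance of $\theta_\lambda+\zeta u$, where $\zeta$ is an independent standard normal. As $\|u\|_f\le1$, this gives $\omega(\lambda',f)\le\sqrt6(2\omega_0+1)$.

For $f=1$, the $\lambda$-average of the variances of $\theta_\lambda^\top x$ is $K-1\ge1$, so $\omega_0\ge1/\sqrt{2\pi}$. Thus the additive constant is absorbed when we take suprema over $(f,x_0)$.
\end{proof}

Fix this $f$, this $x_0$ and a minimizing design. Let $d=K-1$, and choose a linear bijection $\Gamma:\RR^d\to\Theta$ with $\Gamma^\top\Lambda\Gamma=I$. Let $g\sim N(0,I_d)$, so that $\Gamma g$ has the law of $\theta_\lambda$. Put $\cC=\Gamma^\top B$, and let $\|\cdot\|_*$ be the norm with unit ball $\conv(\cC\cup-\cC)$. Then
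\begin{equation}\label{eq:dual}
|g^\top e|\le\|\Gamma g\|_f\,\|e\|_*\ \text{ for all }e\in\RR^d,\qquad\EE\|\Gamma g\|_f\le2\omega_0.
\end{equation}
Let $y^*(g)$ be the almost surely unique maximizer of $g^\top y$ over $\cC$. It is the gradient of $g\mapsto h_B(\Gamma g)$. Define
\[
\bar y=\EE y^*(g),\qquad\Xi=\EE[y^*(g)g^\top].
\]
The matrix $\Xi$ is the Hessian at $0$ of the smooth convex function $v\mapsto\EE h_B(\Gamma(g+v))$. So it is symmetric and positive semidefinite. Also $\tr\Xi=\omega_0$.

Fix $x\in\Phi$ and put $v=\Gamma^\top x/\sqrt{f(x)}$. The design $(1-t)\lambda+t\delta_x$ has objective value $\EE h_B\big(\Gamma(I+t(vv^\top-I))^{-1/2}g\big)$. By dominated convergence, its derivative at $t=0$ is $-\frac12(v^\top\Xi v-\omega_0)$. This is nonnegative by optimality, so
\begin{equation}\label{eq:opt}
x^\top\Gamma\,\Xi\,\Gamma^\top x\le\omega_0f(x)\qquad\text{for all }x\in\Phi.
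\end{equation}

\subsection{A Nearly Affine Map into the Polytope}

\begin{lemma}\label{lem:linear}
Let $\ell=\lceil\log_2(100\sqrt d)\rceil$. There are an absolute constant $C_0$ and a set $\cZ\subset\RR^d$ with $\Pr(g\in\cZ)\ge0.99$ such that, for all $z\in\cZ$ and $0<\rho\le1/8$, some $y\in\cC$ satisfies
\[
\|y-\bar y-\rho\,\Xi z\|_*\le C_0\ell^2\rho^2.
\]
\end{lemma}
\begin{proof}
Expand $y^*=\sum_{k\ge0}y_k$ by Hermite degree, so that $y_0=\bar y$ and $y_1(z)=\Xi z$. By John's theorem, some Euclidean norm $|\cdot|$ satisfies $\|\cdot\|_*\le|\cdot|\le\sqrt d\,\|\cdot\|_*$. Orthogonality of the expansion gives $\EE\|y_k(g)\|_*\le(\EE|y^*(g)|^2)^{1/2}\le\sqrt d$. So the tail
\[
T(z)=\sum_{k>\ell}2^{-k}\|y_k(z)\|_*
\]
has expectation at most $2^{-\ell}\sqrt d\le0.01$. For each rational $\rho\in[-\frac12,\frac12]$, Mehler's formula gives, for almost every $z$,
\begin{equation}\label{eq:mehler}
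\sum_{k\ge0}\rho^ky_k(z)=\EE\,y^*\big(\rho z+\sqrt{1-\rho^2}\,g\big)\in\cC.
\end{equation}
Let $\cZ$ be the set where $T(z)\le1$ and \eqref{eq:mehler} holds for all such $\rho$. It has probability at least $0.99$. For $z\in\cZ$ the series converges uniformly on $[-\frac12,\frac12]$, so its sum lies in $\cC$ on that whole interval.

Consequently, the polynomial $q(\rho)=\sum_{k\le\ell}\rho^ky_k(z)$ has $\|q\|_*\le2$ on $[-\frac12,\frac12]$. Bernstein's inequality states that a real polynomial $p$ of degree at most $\ell$ satisfies $|p'(t)|\le\ell(a^2-t^2)^{-1/2}\max_{[-a,a]}|p|$ for $|t|<a$. Apply it twice to each unit linear functional of $q$, with $a=\frac12$ and then $a=\frac14$. This gives $\|q''\|_*\le C\ell^2$ on $[-\frac18,\frac18]$. By Taylor's formula, $\|q(\rho)-\bar y-\rho\Xi z\|_*\le C\ell^2\rho^2$. The terms with $k>\ell$ contribute at most $(2\rho)^2T(z)\le4\rho^2$. Take $y$ to be the sum of the series.
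\end{proof}

\subsection{The Hard Instances}

Set
\[
c_1=10^{-5},\qquad\rho=\frac{c_1}{800(2C_0\ell^2+1)},\qquad\beta=\frac{160\,\epsilon}{c_1\rho\,\omega_0H}.
\]
The hypothesis on $\epsilon$ ensures that $200\beta\omega_0\le1/2$. Let $\cY$ be the set of $y\in B$ that have a \emph{witness} $z\in\RR^d$, meaning that
\[
z^\top\Xi z\le100\,\omega_0\qquad\text{and}\qquad\|\Gamma^\top y-\bar y-\rho\,\Xi z\|_*\le C_0\ell^2\rho^2.
\]
The set $\cY$ is convex and bounded. It is nonempty by Lemma~\ref{lem:linear} and Markov's inequality. Choose a finite $\cY_0\subset\cY$ such that each $y\in\cY$ has some $y'\in\cY_0$ with $\|\Gamma^\top(y-y')\|_*\le\rho^2$.

Let $\tilde f(x)=f(x)+(4/\gamma)u^\top x$. For $y\in B$ we have $f(y)=1$ and $0<u^\top y\le1$, so $0<\tilde f(y)\le9$. This applies in particular to $x_0\in B$. So there is $t\ge1$ with $\tilde f(y+tx_0)=18$. Put
\[
x_y=\frac{y+tx_0}{u^\top y+t}.
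\]
This is a convex combination of $y/u^\top y\in\Phi$ and $x_0$, so it lies in $\Phi$. Moreover $f(x_y)\le(1+t)/t\le2$, and $\theta^\top x_y/\tilde f(x_y)=\theta^\top y/18$ for all $\theta\in\Theta$.

Let $\cS=\{s_0,s_1\}$. At $s_0$ there is one action for each $y\in\cY_0$, with feature $x_y$ and reward $\gamma\tilde f(x_y)/8\in[0,\frac34]$. The actions at $s_1$ have zero reward. Their features are the vertices of $\Phi$ and any other prescribed points. Repeat actions so that the two action sets have equal size. For $\theta\in\Theta$ with $\|\theta\|_f\le1/2$, a pair with feature $x$ moves to $\bot$ with probability
\[
p_\theta(x)=\frac{f(x)-\theta^\top x}{4H}\in\Big[\frac{f(x)}{8H},\frac38\Big],
\]
and otherwise moves to $s_0$. This MDP belongs to $\cM(\Phi,\gamma)$, and only its transitions depend on $\theta$.

We have $1-\gamma+\gamma p_\theta(x)=\frac\gamma{4H}(\tilde f(x)-\theta^\top x)$. Therefore a policy whose mean feature at $s_0$ is $x$ has value
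\[
v^\pi(s_0)=\frac H2\cdot\frac{\tilde f(x)}{\tilde f(x)-\theta^\top x}=\frac{H/2}{1-\theta^\top y_\pi/18}.
\]
Here $y_\pi\in\cY$ is the average of the points $y\in\cY_0$ with weights proportional to $\pi(y|s_0)\tilde f(x_y)$, and it does not depend on $\theta$. Since $|\theta^\top y_\pi|\le\frac12$, the derivative of the value with respect to $\theta^\top y_\pi$ is at least $H/40$. So every $\epsilon$-optimal policy satisfies
\begin{equation}\label{eq:success}
\theta^\top y_\pi\ge\max_{y\in\cY_0}\theta^\top y-40\epsilon/H.
\end{equation}

\subsection{Completing the Proof}

Consider an algorithm that succeeds with probability at least $2/3$ on each of these instances. We may assume that it makes exactly $N$ queries. Draw $\theta=\beta\Gamma g$, and answer each query with termination probability
\[
p(x;g)=\frac{f(x)}{4H}\Big(1-\mathrm{clip}_{[-1/2,1/2]}\big(\theta^\top x/f(x)\big)\Big).
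\]
This equals $p_\theta(x)$ when $\|\theta\|_f\le1/2$. The algorithm is defined for other $\theta$ as well, since every sequence of answers is possible when $\theta=0$. Let $\pi$ be its output. Let $\hat z$ be a witness of $y_\pi$, chosen as a function of $\pi$, and put $a=c_1\omega_0/2$.

\paragraph{Success forces correlation.} Consider the event
\[
g\in\cZ,\qquad c_1\omega_0\le g^\top\Xi g\le100\,\omega_0,\qquad\|\Gamma g\|_f\le200\,\omega_0.
\]
Each of its four conditions fails with probability at most $0.01$. For three of them this follows from Lemma~\ref{lem:linear}, \eqref{eq:dual} and Markov's inequality. For the remaining one,
\[
\Pr(g^\top\Xi g<c_1\omega_0)\le e^{1/2}\,\EE e^{-g^\top\Xi g/(2c_1\omega_0)}=e^{1/2}\det\Big(I+\frac\Xi{c_1\omega_0}\Big)^{-1/2}\le\sqrt{ec_1}<0.01.
\]
On this event, $\|\theta\|_f\le1/2$, and by Lemma~\ref{lem:linear} some point of $\cY$ has witness $g$. If the algorithm succeeds, apply \eqref{eq:success} to the neighbor of that point in $\cY_0$. With \eqref{eq:dual}, this gives
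\[
\rho\,g^\top\Xi\hat z\ \ge\ \rho\,g^\top\Xi g-200\,\omega_0(2C_0\ell^2+1)\rho^2-\frac{40\epsilon}{\beta H}\ \ge\ \rho\,c_1\omega_0\Big(1-\frac14-\frac14\Big).
\]
Hence
\begin{equation}\label{eq:corr}
\Pr(g^\top\Xi\hat z\ge a)\ge0.96\cdot\tfrac23=0.64.
\end{equation}

\paragraph{Few queries prevent correlation.} Condition on the internal randomness of the algorithm. For a sequence $\tau$ of answers, let $\mathcal L_\tau(g)$ be its probability. This is a positive, bounded Lipschitz function of $g$. Let $\xi=\nabla\log\mathcal L_\tau(g)$ be the score of the observed sequence. For almost every fixed $g$, it is a sum of $N$ martingale differences. By \eqref{eq:opt}, a query at $x$ contributes to $\EE\,\xi^\top\Xi\xi$ at most
\[
\frac{\nabla p^\top\Xi\nabla p}{p(1-p)}\le\frac{\beta^2\omega_0f(x)}{16H^2}\cdot\frac{8H}{f(x)}\cdot\frac85\le\frac{\beta^2\omega_0}H.
\]
Put $v=\Xi\hat z$, which is a function of $\tau$. The Cauchy--Schwarz inequality gives
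\[
\EE|v^\top\xi|\le10\sqrt{\omega_0}\,(\EE\,\xi^\top\Xi\xi)^{1/2}\le10\,\omega_0\beta\sqrt{N/H}.
\]

Let $\chi(t)=\min\{\max\{t,0\},a\}$, and let $\zeta$ be standard normal. Since $\chi$ is $1$-Lipschitz, for each $\sigma>0$ Stein's equation
\[
t\varphi(t)-\sigma^2\varphi'(t)=\chi(t)-\EE\chi(\sigma\zeta)
\]
has a Lipschitz solution with $|\varphi|\le2$ \citep[Lemma 2.4, after scaling]{cgs}. Fix $\tau$ with $v\ne0$ and take $\sigma=\|v\|_2$. Gaussian integration by parts gives
\[
\EE_g\big[\mathcal L_\tau(g)\big(\chi(v^\top g)-\EE\chi(\sigma\zeta)\big)\big]=\EE_g\big[\varphi(v^\top g)\,v^\top\nabla\mathcal L_\tau(g)\big].
\]
Sum over $\tau$, noting that $\EE\chi(\sigma\zeta)\le a/2$ and that $\chi(v^\top g)=0$ when $v=0$. We obtain
\[
a\Pr(v^\top g\ge a)\le\EE\chi(v^\top g)\le a/2+2\,\EE|v^\top\xi|.
\]
Averaging over the internal randomness and using \eqref{eq:corr} gives $0.14\le(40\beta/c_1)\sqrt{N/H}$. Thus
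\[
N\ge\frac{cH}{\beta^2}\ge\frac{c\rho^2\omega_0^2H^3}{\epsilon^2}.
\]
Lemma~\ref{lem:weight} and $\rho\ge c/\log^2(2K)$ complete the proof.\qed

\section{Proof of Theorem \ref{thm:ucb}}\label{app:ucb}

Write $W=W_H(\Phi)$. If a step below cannot be carried out, which happens only on a failure event, the procedure stops and returns zero. So the query bounds hold surely.

\subsection{Known Weight}

\begin{lemma}\label{lem:known}
For each $4H$-weight $f$ there is a design $\lambda$ with the following property. Let $h:\bS\to\RR$ and $\tau>0$ satisfy $P_xh^2\le\tau f(x)$ on $\Phi$. From $n$ independent pairs $(x,s')$, with $x\sim\lambda$ and $s'\sim P_x$, one can compute $\wh w$ such that, with probability at least $1-\delta$,
\[
|x^\top\wh w-P_xh|\le Cf(x)\sqrt{\tau W\log(2/\delta)/n}\qquad\text{for all }x\in\Phi.
\]
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:basic}(a), some design has $\omega(\lambda,f)^2\le5W$. Take virtual anchors $z_j$ of size $CW$. Let $w=\sum_{s'}h(s')\psi(s')$, so that $P_xh=x^\top w$. The variable $Y_j=z_j^\top\Lambda^{-1}x\,h(s')/f(x)$ satisfies
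\[
\EE Y_j=z_j^\top w,\qquad\EE Y_j^2\le\tau z_j^\top\Lambda^{-1}z_j\le\sigma_j^2:=C\tau W/\log(j+1).
\]
Put $\iota_j=\log(2(j+1)^2/\delta)$. Let $\wh\mu_j$ be the average of the $n$ copies of $Y_j$ after clipping at $\pm\sigma_j\sqrt{n/\iota_j}$. Clipping changes the mean by at most $\sigma_j\sqrt{\iota_j/n}$. By Bernstein's tail inequality, with probability at least $1-\delta/(j+1)^2$,
\[
|\wh\mu_j-z_j^\top w|\le4\sigma_j\sqrt{\iota_j/n}\le\Delta:=C\sqrt{\tau W\log(2/\delta)/n}.
\]
These bounds hold for all $j$ with probability at least $1-\delta$. Choose any $\wh w$ with $|\wh\mu_j-z_j^\top\wh w|\le\Delta$ for all $j$; the vector $w$ is one such choice. Then $|z_j^\top(\wh w-w)|\le2\Delta$ for all $j$. Since $x/f(x)\in\conv\{\pm z_j\}$, we get $|x^\top(\wh w-w)|\le2\Delta f(x)$.
\end{proof}

\subsection{One Event}

\begin{lemma}\label{lem:event}
Let $E\subset\bS$, and let $\cH$ be a finite family of functions with $|h|\le\one_E$ that includes $\one_E$. Let $m\ge1$ and $\tau_m=\max\{1/m,1/H\}$. With $CmW\log(2H)\log(2H|\cH|/\delta)$ queries, one can compute functions $\overline h$ such that, with probability at least $1-\delta$,
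\[
0\le\overline h(x)-P_xh\le\sqrt{(P_x(E)+\tau_m)/m}\qquad\text{for all }x\in\Phi,\ h\in\cH.
\]
\end{lemma}
\begin{proof}
Put $p(x)=P_x(E)$. There is one round for each $\tau\in\{1,\frac12,\frac14,\ldots\}$ with $\tau\ge\tau_m$, so there are at most $\log_2(2H)$ rounds. Round $\tau$ begins with a linear function $q_\tau$ satisfying
\begin{equation}\label{eq:sandwich}
p+\tau\le q_\tau\le2(p+\tau)\quad\text{on }\Phi.
\end{equation}
Initially $q_1=2$. The function $f=q_\tau/\tau$ is a $4H$-weight, and $P_xh^2\le p(x)\le\tau f(x)$ for every $h\in\cH$.

Apply Lemma~\ref{lem:known} to all $h\in\cH$, using one fresh sample of size $\lceil CmW\log(2H|\cH|/\delta)\rceil$. Except with conditional probability $\delta/\log_2(2H)$, the resulting vectors satisfy
\[
|x^\top\wh w_{\tau,h}-P_xh|\le\frac{q_\tau(x)}{20\sqrt{\tau m}}\le\frac{p(x)+\tau}{10\sqrt{\tau m}}.
\]
Since $\tau m\ge1$, this error is at most $(p(x)+\tau/2)/5$. So $q_{\tau/2}(x)=\frac54(x^\top\wh w_{\tau,\one_E}+\tau/2)$ satisfies \eqref{eq:sandwich} for the next round. At the end, return
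\[
\overline h(x)=\min_\tau\Big[x^\top\wh w_{\tau,h}+\frac{q_\tau(x)}{20\sqrt{\tau m}}\Big].
\]
If all rounds succeed, then $\overline h(x)\ge P_xh$. Given $x$, take the smallest $\tau$ used that is at least $p(x)$. Then $\tau\le2\max\{p(x),\tau_m\}$, and the excess of that round is at most $\frac25\sqrt{\tau/m}\le\sqrt{(p(x)+\tau_m)/m}$.
\end{proof}

\subsection{Periodic Events}

By shifting and scaling, assume that $0\le D\le1$ and $R=1$. Let $I=\lceil\frac12\log_2H\rceil$ and $\eta_0=2^{-I}$, so that $\eta_0^2\le\tau_m$. We use scales $\eta\in\{1,\frac12,\ldots,\eta_0\}$ and centers $\mu\in\{0,\eta_0,2\eta_0,\ldots,1\}$. For each center,
\begin{equation}\label{eq:split}
D=\mu+2\eta_0h_\mu+\sum_\eta4\eta\,h_{\mu,\eta},
\end{equation}
where
\[
h_\mu=\frac{D-\mu}{2\eta_0}\one\{|D-\mu|\le2\eta_0\},\qquad h_{\mu,\eta}=\frac{D-\mu}{4\eta}\one\{2\eta<|D-\mu|\le4\eta\}.
\]
For each scale $\eta$ and each $k\in\{0,\ldots,7\}$, define the event
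\[
E_{\eta,k}=\big\{s'\in\bS:\dist\big(D(s'),(k+8\mathbb Z)\eta\big)>\eta\big\}.
\]
Given $\mu$ and $\eta$, choose an integer $j$ with $|\mu-j\eta|\le\eta/2$, and let $k=j\bmod8$. On the support of $h_{\mu,\eta}$ we have $1.5\eta<|D-j\eta|\le4.5\eta$, so $|h_{\mu,\eta}|\le\one_{E_{\eta,k}}$. On $E_{\eta,k}$ we have $|D-\mu|>\eta/2$, so
\begin{equation}\label{eq:cheb}
P_x(E_{\eta,k})\le4P_x(D-\mu)^2/\eta^2.
\end{equation}

Assign $h_{\mu,\eta}$ to this event, and assign each $h_\mu$ to the event $\bS$. Apply Lemma~\ref{lem:event} once to each of the $8I+9$ events, with batch parameter $m'=128(I+2)^2m$ and failure probability $\delta/(8I+9)$. Each family has $O(\sqrt H)$ members, so the total number of queries is as claimed. Return
\[
\overline D(x)=\min_\mu\Big[\mu+2\eta_0\overline h_\mu(x)+\sum_\eta4\eta\,\overline h_{\mu,\eta}(x)\Big].
\]

Suppose that all the applications succeed. Then \eqref{eq:split} gives $\overline D(x)\ge P_xD$. Fix $x$ and take the center $\mu$ nearest to $P_xD$, so that $\sigma^2:=P_x(D-\mu)^2\le\var_xD+\tau_m$. By \eqref{eq:cheb} and $\tau_{m'}\le\tau_m$, scale $\eta$ contributes an excess of at most
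\[
4\eta\sqrt{(4\sigma^2/\eta^2+\tau_m)/m'}\le8\sqrt{(\sigma^2+\tau_m)/m'}.
\]
The term $h_\mu$ contributes at most $2\eta_0\sqrt{2/m'}$, which obeys the same bound. Summing the $I+2$ terms gives
\[
\overline D(x)-P_xD\le8(I+2)\sqrt{\frac{2(\var_xD+\tau_m)}{m'}}=\sqrt{\frac{\var_xD+\tau_m}m},
\]
which implies \eqref{eq:ucb}.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The algorithm calls $\UCB$ $n$ times, with batch parameters $m_b=mb/n\ge1$. For each of the $J$ values of $b$, these parameters sum to at most $m$. Since $\epsilon/(16H)<\kappa\le\epsilon/(8H)$, their total is at most $1024J^3H^3/\epsilon^2$. Theorem~\ref{thm:ucb} now gives the query bound. Each input to $\UCB$ is fixed before its samples are drawn. So with probability at least $1-\delta$, all calls satisfy \eqref{eq:ucb}, and we work on this event.

\subsection{Optimism}

By telescoping, $Q_t\ge r+\gamma PV_t$. We have $\cT V_0\le V_0$. If $\cT V_t\le V_t$, the update rule gives $\cT V_t\le V_{t+1}\le V_t$, and hence $\cT V_{t+1}\le V_{t+1}$. So for all $t$,
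\begin{equation}\label{eq:super}
0\le v^*\le V_t\le H\qquad\text{and}\qquad V_t(s)\ge\gamma PV_t(s,a)\ \text{ for all }(s,a).
\end{equation}

\subsection{Error Accumulation}

\begin{lemma}\label{lem:G}
The functions $G_t$ are nondecreasing in $t$, and $0\le G_t\le5\kappa H$. For $t<n$ and all $(s,a)$,
\[
Q_t-r-\gamma PV_t\le\kappa+G_t-\gamma PG_t.
\]
\end{lemma}
\begin{proof}
Abbreviate $U=U_{t,b}$, $D=D_{t,b}$ and $F=F_{t,b}$. Since $0\le D\le\min\{U,b\kappa\}$, we have $0\le F\le2H$. With $\kappa t_b\le H$, this gives the bounds on $G_t$. The function $F_{t,b}$ changes only when $t_b$ increases by $b$, and it then decreases by at most $3b\kappa$. So $G_t$ is nondecreasing.

The function $U-D$ is an iterate or zero. By \eqref{eq:super}, $D-\gamma PD\le U-\gamma PU$, and the right side is nonnegative. Hence
\[
D^2-\gamma(PD)^2\le(D+\gamma PD)(D-\gamma PD)\le2b\kappa\,(U-\gamma PU).
\]
Adding $\gamma PD^2-D^2$ to both sides gives
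\begin{equation}\label{eq:var}
\gamma\var D\le b\kappa\,(F-\gamma PF),
\end{equation}
where the variance is under $P(\cdot|s,a)$.

Unrolling the recursion for $Q_t$ shows that $Q_t-r-\gamma PV_t$ is $\gamma$ times a sum of errors of $\UCB$. There is one term for $b=n$, with input $D_{t,n}$. There is one term for each binary digit $b$ of $t$, with input $-D_{t,b}$. Note that $b\kappa/m_b=H/m=\kappa^2/(4J^2)$, $b\kappa\le H$ and $\kappa\le1$. By \eqref{eq:ucb} and \eqref{eq:var}, the contribution of $b$ is at most
\[
\frac\kappa{2J}\sqrt{F-\gamma PF}+\frac{\kappa^2}{4J^2}+\frac\kappa{2J}\le\frac\kappa J\,(F-\gamma PF+1).
\]
The right side is nonnegative for all $J$ values of $b$, so we may sum over all of them. Finally, adding a nonnegative constant to $F$ on $\cS$ can only increase $F-\gamma PF$.
\end{proof}

\subsection{The Returned Policy}

Fix $s\in\cS$ and $t<n$. If $V_{t+1}(s)=V_t(s)-\kappa$, then $Z_{t+1}(s)\le Z_t(s)$, because $G_{t+1}\ge G_t$. Otherwise $V_{t+1}(s)=V_t(s)<Q_t(s,a_t(s))+\kappa$. In that case, Lemma~\ref{lem:G} gives, at the pair $(s,a_t(s))$,
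\begin{equation}\label{eq:cert}
Z_{t+1}\le r+\gamma P(V_t-G_t)-(n-t)\kappa+3\kappa\le r+\gamma PZ_t+3\kappa.
\end{equation}

Put $Y=\max\{0,Z_0,\ldots,Z_n\}$, and note that $Z_0=-G_0\le0$. Suppose that $Y(s)>0$. The time $t$ that defines $\pi(s)$ then satisfies $Z_t(s)<Z_{t+1}(s)=Y(s)$. So \eqref{eq:cert} applies, and
\[
Y(s)\le r(s,\pi(s))+\gamma PY(s,\pi(s))+3\kappa.
\]
The same inequality is trivial when $Y(s)=0$. Iterating it gives $Y\le v^\pi+3\kappa H$. On the other hand, $Y\ge Z_n\ge V_n-5\kappa H$. Since $8\kappa H\le\epsilon$, we conclude with \eqref{eq:super} that $V_n-\epsilon\le v^\pi\le v^*\le V_n$.\qed

\end{document}
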